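\documentclass{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\rb}{\boldsymbol{\rho}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Unsupervised Ensemble Regression without a Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m\ge3$ regressors are evaluated on $n$ unlabeled samples, and that their deviations from the optimal predictor are uncorrelated. Dror, Nadler, Bilal and Kluger showed that once the variance of the optimal predictor is given, the covariance of each regressor with the unseen response can be estimated at rate $O_P(1/\sqrt n)$. Their proof fits $\binom m2$ linear equations by least squares. Is this system needed? In this note we derive the theorem from one pointwise identity, a variant of the classical three-cornered hat, followed by Chebyshev's inequality. The estimator is an explicit average, and the proof has no auxiliary unknowns, rank condition or matrix inverse. Separately, we show that the moment condition left implicit in the original theorem cannot be omitted.
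\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose we hold the predictions of $m$ experts on $n$ instances, but none of the true responses. To combine the experts well, we need the vector $\rb$ of their covariances with the response. Theorem~1 of \citet{dror2017} states that if the errors of the experts are uncorrelated, then $\rb$ can be estimated at rate $O_P(1/\sqrt n)$ from these predictions and one additional number, the variance of the optimal predictor. Can one (i) prove this result without setting up and analyzing a system of equations, and (ii) do so with no loss of generality?

The theorem matters because it is the starting point of U-PCR, the ensemble method of \citet{dror2017} and \citet{tenzer2022}, which both selects and weights the experts through an estimate of $\rb$. Its original proof is already brief, in part because several standard steps are left to the reader. Our aim is a proof with fewer ingredients, in which every step is written out.

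Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:priorart} reviews the original argument and the older ideas that we use. The proof appears in Section~\ref{sec:main}. It consists of two observations: (i) up to known constants, each entry of $\rb$ is the mean of one observable scalar; and (ii) this mean is estimated by a sample average. We close with a discussion in Section~\ref{sec:summary}. The supplement proves two side results, neither of which is used in the proof of the theorem.

\section{Problem Setup}
\label{sec:setup}

Let $Y\in\R$ be a response, $X\in\mathcal X$ its features, and $f_1,\ldots,f_m:\mathcal X\to\R$ fixed regressors, where $Y$ and all $f_i(X)$ have finite variance. Write $\f=(f_1,\ldots,f_m)^T$. For i.i.d.\ copies $x_1,\ldots,x_n$ of $X$, we observe the $m\times n$ matrix $Z$ with columns
\[
\f(x_t)-\bar\f,\qquad\mbox{where}\quad \bar\f=\frac1n\sum_{t=1}^n\f(x_t).
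\]
The goal is to estimate $\rho_i=\mathrm{Cov}(f_i(X),Y)$ for all $i$, with $m$ fixed and $n\to\infty$. Adding constants to $Y$ or to the $f_i$ changes neither $Z$ nor $\rb$, so in the analysis we take all their means to be zero. We omit the argument $X$ inside expectations, and denote the population and sample covariance matrices by $C=\E[\f\f^T]$ and $\hat C=ZZ^T/n$.

\paragraph{Uncorrelated Errors.}
Let $g(x)=\E[Y|X=x]$ and $g_2=\E[g^2]$. Conditioning on $X$ gives
\begin{equation}
\rho_i=\E[f_iY]=\E[f_i\,g].
\label{eq:rho}
\end{equation}
The error of expert $i$ is $h_i=f_i-g$, and $\h=(h_1,\ldots,h_m)^T$. The assumption that \citet{dror2017} call pairwise independent errors is
\begin{equation}
\E[h_ih_j]=0\qquad\mbox{for all } i\ne j.
\label{eq:uncorr}
\end{equation}
The errors may be correlated with $g$.

\paragraph{Moments.}
The original theorem lists no moment condition, but its proof takes for granted that
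\begin{equation}
\hat C_{ij}-C_{ij}=O_P(1/\sqrt n)\qquad\mbox{for all } i\ne j.
\label{eq:premise}
\end{equation}
We make explicit the standard condition behind this step,
\begin{equation}
\E[f_i^2f_j^2]<\infty\qquad\mbox{for all } i\ne j.
\label{eq:moment}
\end{equation}
Nothing is lost by doing so. Our proof also works with (\ref{eq:premise}) in place of (\ref{eq:moment}), see Remark~\ref{rem:premise}. With neither of them, no estimator attains the rate, see Lemma~\ref{lem:norate}.

\section{Previous Work}
\label{sec:priorart}

We first recall the existing proof, and then two lines of work that assess experts by comparing three of them at a time.

\subsection{The Least Squares Proof}
\label{ss:LS}

\citet{dror2017} introduce the unknowns $a_i=\E[h_iY]$ and show that $\rho_i=g_2+a_i$ and $C_{ij}=g_2+a_i+a_j$ for $i\neq j$. They note that for $m\ge3$ these $\binom m2$ equations determine the $a_i$. They then replace $C$ by $\hat C$ and compute
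\begin{equation}
\hat{\boldsymbol a}=\arg\min_{\boldsymbol a}\sum_{i<j}(\hat C_{ij}-g_2-a_i-a_j)^2,
\qquad \hat\rho_i^{\,\mathrm{LS}}=g_2+\hat a_i .
\label{eq:LS}
\end{equation}
The rate follows from three standard facts, which are not proved there: the system has full column rank, Eq.~(\ref{eq:premise}) holds, and a full rank least squares solution is Lipschitz in its data. We know of no other proof of the theorem. Our comparisons refer to the 2017 text, of which \citet{tenzer2022} is a later conference version.

\subsection{The Three-Cornered Hat}
\label{ss:hat}

The closest idea to ours comes from metrology. \citet{grubbs1948} estimated the error variances of three instruments from the differences of their readings, and \citet{gray1974} did so for clocks, where the method is called the three-cornered hat. In our notation, its covariance form \citep[see][]{vernotte2018} is
\begin{equation}
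\E[h_i^2]=\E[(f_i-f_j)(f_i-f_k)]\qquad\mbox{for distinct } i,j,k.
\label{eq:hat}
\end{equation}
For regressors, \citet{corrada2019} recover the same error moments from a $3\times3$ linear system. These works target the error variances rather than $\rb$. The device of adding two pairs and subtracting the third is taken from this literature, and we claim no novelty for it.

\subsection{Triplet Methods}

In weak supervision, \citet{fu2020} obtain accuracies in closed form from three conditionally independent sources, and \citet{shin2022} extend this approach to real-valued labels. Their triplet formula is multiplicative. It involves the square root of a ratio of covariances, and so requires sign recovery and nonzero denominators. Neither issue arises under the additive model (\ref{eq:uncorr}).

\section{Estimation without a Linear System}
\label{sec:main}

\subsection{A Single Identity}

By Eq.~(\ref{eq:rho}), $\rho_i$ is the mean of $f_ig$, a product that we cannot observe. The proof of the following theorem exchanges it for products that we can.

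\begin{theorem}[\citealp{dror2017}]
\label{thm:main}
Let $m\ge3$ regressors satisfy (\ref{eq:uncorr}), and let $g_2$ be known. For each $i$, fix any $j,k$ such that $i,j,k$ are distinct, and set
\begin{equation}
\hat\rho_i=\frac{g_2}2+\frac1{2n}\sum_{t=1}^n\big(Z_{it}Z_{jt}+Z_{it}Z_{kt}-Z_{jt}Z_{kt}\big).
\label{eq:estimator}
\end{equation}
Then $\hat\rb$ is a consistent estimator of $\rb$, and under (\ref{eq:moment}), $\hat\rb-\rb=O_P(1/\sqrt n)$.
\end{theorem}

\begin{proof}
Let $Q(\mathbf u)=u_iu_j+u_iu_k-u_ju_k$. When we substitute $h_\ell=f_\ell-g$, the terms $f_jg$ and $f_kg$ cancel, leaving
\begin{equation}
Q(\h)=Q(\f)-2f_i\,g+g^2 .
\label{eq:identity}
\end{equation}
The left side has mean zero by (\ref{eq:uncorr}). Hence, by (\ref{eq:rho}),
\begin{equation}
2\rho_i=g_2+\E[Q(\f)].
\label{eq:mean}
\end{equation}

Since $Q$ is a quadratic form, the average of $Q(\f(x_t)-\bar\f)$ equals the average of $Q(\f(x_t))$ minus $Q(\bar\f)$. Thus
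\[
2(\hat\rho_i-\rho_i)=\frac1n\sum_{t=1}^n\Big(Q(\f(x_t))-\E[Q(\f)]\Big)-Q(\bar\f).
\]
The last term is $O_P(1/n)$, because $\E|Q(\bar\f)|\le\E\|\bar\f\|^2=\E\|\f\|^2/n$. The first is an average of i.i.d.\ variables with mean zero, so it tends to zero by the law of large numbers. Under (\ref{eq:moment}) these variables have finite variance, and their average is $O_P(1/\sqrt n)$ by Chebyshev's inequality.
\end{proof}

\begin{remark}
\label{rem:premise}
If one takes (\ref{eq:premise}) for granted, as the original proof does, then the second paragraph is unnecessary. Eq.~(\ref{eq:mean}) reads
\[
\rho_i=\tfrac12\,(g_2+C_{ij}+C_{ik}-C_{jk}),
\]
and $\hat\rho_i$ is the same expression in $\hat C$. The rate therefore holds in every case covered by the original proof, and the entire argument is to take the expectation of Eq.~(\ref{eq:identity}).
\end{remark}

\begin{remark}
\label{rem:bias}
Eq.~(\ref{eq:identity}) holds with no assumption on the errors. In general, $\hat\rho_i-\rho_i$ thus converges in probability to $\frac12\E[h_ih_j+h_ih_k-h_jh_k]$. In particular, it suffices that each expert belongs to one known triple with uncorrelated errors.
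\end{remark}

\subsection{Relation to Earlier Arguments}

Compared with Section~\ref{ss:LS}, the proof dispenses with the unknowns $a_i$, the linear system, its rank, the minimization and the stability of the minimizer. Only the sampling step remains, and it is carried out for one scalar per expert.

One could also assemble a proof from the three-cornered hat: estimate $\E[h_i^2]$ by Eq.~(\ref{eq:hat}), estimate $\E[f_i^2]$, and insert both into $2\rho_i=g_2+\E[f_i^2]-\E[h_i^2]$. Each of these two estimates contains the sample mean of $f_i^2$, a variable that may have infinite variance under (\ref{eq:moment}). To get the theorem at full strength, one must then notice that this term cancels, since $u_i^2-(u_i-u_j)(u_i-u_k)=Q(\mathbf u)$. The result is again the estimator (\ref{eq:estimator}). Eq.~(\ref{eq:identity}) reaches it in one step, without introducing either variance.

Theorem~\ref{thm:main} also covers the particular estimator of \citet{dror2017}, by the following elementary fact.

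\begin{lemma}
\label{lem:LS}
For $m\ge3$, the estimate $\hat\rho_i^{\,\mathrm{LS}}$ of Eq.~(\ref{eq:LS}) is the average of the estimates (\ref{eq:estimator}) over all $\binom{m-1}2$ choices of $\{j,k\}$.
\end{lemma}

As an average of a fixed number of estimators with error $O_P(1/\sqrt n)$, least squares has the same rate.

\subsection{The Moment Condition}

Finally, could some other estimator attain the rate assuming only finite variances? The answer is no, even if the errors are Gaussian and mutually independent.

\begin{lemma}
\label{lem:norate}
Fix $m\ge3$ and any sequence of estimators $T_n(Z)$. There is a model with zero means, finite variances, $g_2=\var(Y)=2$ and i.i.d.\ Gaussian errors $h_1,\ldots,h_m$, in which $\sqrt n\,(T_n-\rho_1)$ is not bounded in probability.
\end{lemma}

The original statement must therefore be read with a condition such as (\ref{eq:premise}) or (\ref{eq:moment}), whichever way it is proved.

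\section{Summary and Discussion}
\label{sec:summary}

We showed that the theorem of \citet{dror2017} follows by averaging the identity (\ref{eq:identity}). The resulting estimator is explicit, needs $O(mn)$ operations for all $m$ experts, and yields the least squares estimator when averaged over triples.

Two questions lie outside this argument. The first is how to estimate $g_2$. Eq.~(\ref{eq:estimator}) shows, as \citet{dror2017} also observed, that a wrong value shifts all entries of $\hat\rb$ equally, but it offers no way to find the right one. The second is how to choose the triples from the data when some errors are correlated. Remark~\ref{rem:bias} gives the asymptotic bias of each choice, and may be a useful starting point.

\begin{thebibliography}{10}

\bibitem[Antos and Kontoyiannis(2001)]{antos2001}
Antos, A. and Kontoyiannis, I. (2001).
Convergence properties of functional estimates for discrete distributions.
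{\em Random Structures \& Algorithms}, 19:163--193.

\bibitem[Corrada-Emmanuel et~al.(2019)]{corrada2019}
Corrada-Emmanuel, A., Zahrebelski, E., and Pantridge, E. (2019).
Error correcting algorithms for sparsely correlated regressors.
arXiv:1906.07291.

\bibitem[Devroye(1983)]{devroye1983}
Devroye, L. (1983).
On arbitrarily slow rates of global convergence in density estimation.
{\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 62:475--483.

\bibitem[Dror et~al.(2017)]{dror2017}
Dror, O., Nadler, B., Bilal, E., and Kluger, Y. (2017).
Unsupervised ensemble regression.
arXiv:1703.02965.

\bibitem[Fu et~al.(2020)]{fu2020}
Fu, D.~Y., Chen, M.~F., Sala, F., Hooper, S.~M., Fatahalian, K., and R\'e, C. (2020).
Fast and three-rious: Speeding up weak supervision with triplet methods.
In {\em ICML}. arXiv:2002.11955.

\bibitem[Gray and Allan(1974)]{gray1974}
Gray, J.~E. and Allan, D.~W. (1974).
A method for estimating the frequency stability of an individual oscillator.
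In {\em Proc. 28th Annual Symposium on Frequency Control}, 243--246.

\bibitem[Grubbs(1948)]{grubbs1948}
Grubbs, F.~E. (1948).
On estimating precision of measuring instruments and product variability.
{\em J. Amer. Statist. Assoc.}, 43:243--264.

\bibitem[Shin et~al.(2022)]{shin2022}
Shin, C., Li, W., Vishwakarma, H., Roberts, N., and Sala, F. (2022).
Universalizing weak supervision.
In {\em ICLR}. arXiv:2112.03865.

\bibitem[Tenzer et~al.(2022)]{tenzer2022}
Tenzer, Y., Dror, O., Nadler, B., Bilal, E., and Kluger, Y. (2022).
Crowdsourcing regression: A spectral approach.
In {\em AISTATS}, PMLR 151:5225--5242.

\bibitem[Vernotte and Lantz(2018)]{vernotte2018}
Vernotte, F. and Lantz, \'E. (2018).
Three-cornered hat and Groslambert covariance: A first attempt to assess the uncertainty domains.
arXiv:1810.01530.

\end{thebibliography}

\newpage
\appendix
\centerline{\Large \bf Supplementary Material}

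\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:LS}]
Put $B_{ij}=\hat C_{ij}+g_2$, $R_i=\sum_{j\ne i}B_{ij}$ and $S=\sum_{i<j}B_{ij}$. In the variables $r_i=g_2+a_i$, the objective in (\ref{eq:LS}) is $\sum_{i<j}(B_{ij}-r_i-r_j)^2$. Its normal equations are $(m-2)r_i+\sum_\ell r_\ell=R_i$. Summing them gives $\sum_\ell r_\ell=S/(m-1)$, and hence
\[
\hat\rho_i^{\,\mathrm{LS}}=\frac{(m-1)R_i-S}{(m-1)(m-2)} .
\]
The estimate (\ref{eq:estimator}) equals $\frac12(B_{ij}+B_{ik}-B_{jk})$. Its sum over all pairs $\{j,k\}$ not containing $i$ is $\frac12[(m-2)R_i-(S-R_i)]$. Dividing by $\binom{m-1}2$ gives the same value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norate}]
We make $\rho_1$ depend on the variance of a heavy-tailed variable. We then use the familiar random-bits argument for slow rates, in the spirit of \citet{devroye1983} and \citet{antos2001}.

For $\ell\ge1$ let $n_\ell=16^\ell$ and $p_\ell=1/(2n_\ell)$. Given a binary sequence $\omega=(\omega_\ell)_{\ell\ge1}$, let $V$ take each of the two values $\pm(2^{-\ell}/p_\ell)^{1/2}$ with probability $\omega_\ell\,p_\ell/2$, and the value $0$ with the remaining probability. Then $\E[V]=0$ and
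\[
v=\E[V^2]=\sum_{\ell\ge1}\omega_\ell\,2^{-\ell}\in[0,1].
\]
Let $h_1,\ldots,h_m\sim\mathcal N(0,m)$ and $\xi\sim\mathcal N(0,1)$ be independent of each other and of $V$. The variables
\[
H=\frac1m\sum_{i=1}^m h_i,\qquad G=\frac v2\,H+\sqrt{1-v^2/4}\;\xi
\]
are standard Gaussian, with $\E[h_iH]=1$ and $\E[h_iG]=\E[HG]=v/2$. Define
\[
X=(h_1,\ldots,h_m,G,V),\qquad Y=V+G-H,\qquad f_i=Y+h_i .
\]
Since $Y$ is a function of $X$, we have $g=Y$, and the errors are the $h_i$. Moreover,
\[
g_2=v+1+1-v=2,\qquad \rho_1=g_2+\E[h_1Y]=1+v/2 .
\]
Write $f_i=V+W_i$, where $W_i=G+(h_i-H)$. The differences $h_i-H$ are jointly Gaussian with $(H,\xi)$ and uncorrelated with it, so they are independent of $G$. Hence the vector $(W_1,\ldots,W_m)$, which is independent of $V$, has a law that does not depend on $\omega$.

Suppose that $\omega$ and $\omega'$ differ only in bit $\ell$. Their values of $\rho_1$ then differ by $2^{-\ell-1}$. We can couple the two models so that in each sample they share the $W_i$, and their values of $V$ differ with probability $p_\ell$. With $n_\ell$ samples, the two data matrices coincide with probability at least $1-n_\ell p_\ell=1/2$. On this event, $T_{n_\ell}$ errs by at least $2^{-\ell-2}$ in one of the two models. Therefore
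\[
e_\ell(\omega)=\Pr\nolimits_\omega\big(|T_{n_\ell}-\rho_1|\ge2^{-\ell-2}\big)
\]
satisfies $e_\ell(\omega)+e_\ell(\omega')\ge1/2$.

Now draw the bits of $\omega$ as independent fair coins. Then $\E[e_\ell(\omega)]\ge1/4$ for all $\ell$, and Fatou's lemma applied to $1-e_\ell$ gives $\E[\limsup_\ell e_\ell(\omega)]\ge1/4$. Thus some fixed $\omega$ has $\limsup_\ell e_\ell(\omega)\ge1/4$. As $\sqrt{n_\ell}\,2^{-\ell-2}=2^{\ell-2}\to\infty$, in that model $\sqrt n\,(T_n-\rho_1)$ is not bounded in probability.
\end{proof}

\end{document}
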